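\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\def\mB{\mathcal{B}}
\def\mE{\mathcal{E}}
\def\mF{\mathcal{F}}
\def\mT{\mathcal{T}}
\def\mX{\mathcal{X}}
\def\mY{\mathcal{Y}}
\def\mZ{\mathcal{Z}}
\def\bbC{\mathbb{C}}
\def\bbR{\mathbb{R}}
\def\bbF{\mathbb{F}}
\def\Ex{\mathbb{E}}
\def\Sy{\mathsf{S}}
\def\eps{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}

\title{The Price of Symmetry in Low Rank Tensor Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A69, 65F99}
\keywords{symmetric tensor, low rank approximation, Banach's theorem,
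Comon's conjecture, generating polynomial}

\begin{abstract}
By Banach's theorem, a symmetric tensor has a symmetric best rank-$1$
approximation. Friedland conjectured the same for every border rank $r$
below the order $m$. We disprove this for all $9\le r<m$, over the real and
the complex field, and we estimate the loss. If $m\ge Cr^{11}$, with $C$ an
absolute constant, then every rank-$r$ approximation of a symmetric tensor
can be replaced by one of symmetric rank at most $r$, whose squared error is
larger by a factor at most $1+Cr^{11}/m$. Nothing is assumed about the
dimension, the conditioning or the size of the error. If $r\ge9$,
$m\ge 2r+3$ and the dimension is at least $17$, no factor below
$m/(m-\lfloor r/9\rfloor)$ is possible. Over the complex field, some best
border rank-$r$ approximation is symmetric in all but $O(r^4\log 2r)$ modes.
\end{abstract}

\maketitle

\section{Introduction}

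Let $\bbF$ be $\bbR$ or $\bbC$. A tensor $\mF\in(\bbF^n)^{\otimes m}$ has
order $m$ and dimension $n$. It is symmetric if every permutation of its $m$
modes fixes it. Its rank is the least number of terms
$u_1\otimes\cdots\otimes u_m$ that sum to it. Allowing only terms
$c\,w^{\otimes m}$ gives the symmetric rank. A limit of tensors of rank at
most $r$ has border rank at most $r$.

For a symmetric $\mF$ there are two low rank approximation problems in the
Hilbert--Schmidt norm:
\begin{align}
d_r(\mF)&=\inf\Big\|\mF-\sum_{s=1}^r u^{s,1}\otimes\cdots\otimes u^{s,m}\Big\|,
\label{eq:d}\\
d_r^{\rm sym}(\mF)&=\inf\Big\|\mF-\sum_{s=1}^r c_s\,w_s^{\otimes m}\Big\|.
\label{eq:dsym}
\end{align}
The infimum \eqref{eq:d} need not be attained \cite{dSL}, but a tensor of
border rank at most $r$ at distance $d_r(\mF)$ exists. We call it a best
border rank-$r$ approximation. Generating polynomials \cite{Nie17a} were
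applied to \eqref{eq:dsym} by Nie \cite{Nie17b}, and to \eqref{eq:d} by Nie,
Wang and Zheng \cite{NWZ}. Each method is quasi-optimal for its own problem
near a nondegenerate low rank tensor, with a constant that depends on the
tensor. Clearly $d_r\le d_r^{\rm sym}$. How much can be gained by giving up
symmetry?

Nothing is gained for $r=1$, by a theorem of Banach \cite{Ban}; see also
\cite{Fri13}. Friedland \cite[Conjecture~8.7]{Fri16} conjectured that a best
border rank-$r$ approximation of a symmetric tensor can be chosen symmetric
whenever $r\le m-1$. Friedland and Stawiska \cite{FS} obtained this conclusion
on a full dimensional set of real symmetric tensors. It fails if the terms
are constrained to be orthogonal \cite{MK}, which is a different problem.
The corresponding question for exact decompositions is Comon's conjecture
\cite{CGLM}. It holds when the rank is at most the order \cite{ZHQ}, and
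\cite{BGL} treats border rank versions. Counterexamples to it, such as the
real one in \cite{WS} that builds on work of Shitov, have ranks far above
their orders.

\subsection*{Contributions}

Let $\Gamma(r,m)$ be the least constant such that
$d_r^{\rm sym}(\mF)^2\le\Gamma(r,m)\,d_r(\mF)^2$ for all symmetric tensors
of order $m$, in all dimensions. We prove that, over both fields,
\begin{equation}\label{eq:main}
1+\frac{\lfloor r/9\rfloor}{m}\ \le\ \Gamma(r,m)\ \le\ 1+\frac{Cr^{11}}{m}
\qquad\text{for } m\ge Cr^{11},
\end{equation}
where $C$ is an absolute constant. So $\Gamma(r,m)-1$ has exact order $1/m$
for each fixed $r\ge9$. There are three theorems.

First, Friedland's conjecture is false for all $9\le r<m$
(Theorem~\ref{thm:lower}). The counterexamples are explicit real tensors, and
for $r=9$ their dimension is $8$. Sums of them give the lower bound in
\eqref{eq:main}.

Second, we give an algorithm that turns any rank-$r$ approximation into one
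of symmetric rank at most $r$. For $m\ge Cr^{11}$ it achieves the upper bound
in \eqref{eq:main} (Theorem~\ref{thm:upper}). The input decomposition may be
arbitrarily ill conditioned, and its error need not be small.

Third, over $\bbC$ an exact form of Banach's theorem survives in every rank.
Some best border rank-$r$ approximation is symmetric in all but
$O(r^4\log 2r)$ modes, however large the order is (Theorem~\ref{thm:exact}).

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:gp} derives estimates
from generating polynomials. Section~\ref{sec:approx} contains the algorithm
and its error analysis. Section~\ref{sec:exact} treats best approximations
over $\bbC$, and Section~\ref{sec:ex} gives the counterexamples.
Section~\ref{sec:con} lists what remains open.

\section{Preliminary}\label{sec:pre}

\subsection*{Notation}
We put $H=\bbF^n$, $[m]=\{1,\ldots,m\}$ and $R=6r$. The letter $C$ denotes
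absolute constants that may change from line to line. Operators carry the
operator norm, $\preceq$ is the semidefinite order, and $P_V$ is the
orthogonal projection onto $V$. For $I\subseteq[m]$, the orthogonal projection
$\Sy_I$ averages over the permutations of the modes in $I$. We write
\[
\Sy=\Sy_{[m]},\qquad \mX^\circ=\mX-\Sy\mX .
\]
For a uniformly random permutation $\sigma$ of the modes,
\begin{equation}\label{eq:perm}
\Ex\|\mX-\sigma\mX\|^2=2\|\mX^\circ\|^2 .
\end{equation}

Four known facts are used. Banach's theorem \cite{Ban} says that a symmetric
multilinear form $T$ with $|T(z,\ldots,z)|\le1$ for all unit $z$ satisfies
$|T(z_1,\ldots,z_m)|\le1$ for all unit $z_j$. By Schur's product theorem, the
entrywise product $\circ$ of positive semidefinite matrices is positive
semidefinite and monotone in each factor. For $A,B\succeq0$, Bhatia and
Kittaneh \cite{BK} proved
\begin{equation}\label{eq:BK}
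\|A^{1/2}B^{1/2}\|\le\tfrac12\|A+B\|.
\end{equation}
For a nonnegative $k\times k$ matrix $(a_{ij})$ and a uniformly random
permutation $\sigma$ of $[k]$, Carlen, Lieb and Loss \cite{CLL} proved
\begin{equation}\label{eq:CLL}
\Ex\prod_i a_{i\sigma(i)}\le\prod_i\Big(\frac1k\sum_j a_{ij}^2\Big)^{1/2}.
\end{equation}

\subsection{Distances between rank-$1$ tensors}
For $a\ne0$, let $Q_a$ be the projection onto $a^\perp$. The sine of the angle
between two lines is $\sin(a,b)=\|Q_a-Q_b\|$. For rank-$1$ tensors
$\phi=\phi_1\otimes\cdots\otimes\phi_m$ and $\psi$, let
\[
\delta_I(\phi,\psi)^2=\sum_{j\in I}\sin^2(\phi_j,\psi_j),\qquad
\delta=\delta_{[m]}.
\]
Each $\delta_I$ satisfies the triangle inequality. For a unit vector $v$, put
\[
\delta_I(\phi,v)=\delta_I(\phi,v^{\otimes m}),\qquad
D_I(\phi)=\min_v\delta_I(\phi,v)^2 .
\]

\subsection{Multipliers}
Let $V$ be the span of rank-$1$ tensors $\phi^1,\ldots,\phi^q$. Fix a rank-$1$
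tensor $\psi$ with unit factors, called the \emph{base}. Let $Q_j$ denote
$Q_{\psi_j}$ acting on the $j$th mode, and put
\[
N=\sum_{j=1}^m Q_j,\qquad \mu_j=\|Q_jP_V\|^2 .
\]
For every Hilbert space $U$ and every $\xi\in U\otimes V$,
\begin{equation}\label{eq:vac}
\Big\|\prod_{j\in I}(1-Q_j)\xi\Big\|^2\ge\Big(1-\sum_{j\in I}\mu_j\Big)\|\xi\|^2 .
\end{equation}
For a function $f:[q]\to U$, write $|f|=\|\sum_s f(s)\otimes\phi^s\|$. The next
lemma bounds a multiplier norm, in the sense of reproducing kernel theory
\cite{AM}.

\begin{lemma}\label{lem:mult}
If $\mu_j\le1/2$, then $\phi^s_j$ is a multiple of $\psi_j+g_j(s)$ with
$g_j(s)\perp\psi_j$, and $|g_j\otimes f|^2\le2\mu_j|f|^2$ for every $f$.
\end{lemma}
\begin{proof}
The first claim holds because $\sin^2(\phi^s_j,\psi_j)\le\mu_j<1$.
By \eqref{eq:vac},
\begin{align*}
\tfrac12|g_j\otimes f|^2
&\le\Big\|(1-Q_j)\sum_s g_j(s)\otimes f(s)\otimes\phi^s\Big\|^2\\
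&=\Big\|Q_j\sum_s f(s)\otimes\phi^s\Big\|^2\le\mu_j|f|^2. \qedhere
\end{align*}
\end{proof}

\section{Generating Polynomials}\label{sec:gp}

Generating polynomials record linear relations among the entries of a tensor
\cite{Nie17a,NWZ}. We use them to prove estimates that do not depend on how
close the terms of a decomposition are to linear dependence.

\subsection{Spans of rank-$1$ tensors}
Take multilinear forms $p_s$ in disjoint sets of modes, such that $p_s$
vanishes on the corresponding factors of $\phi^s$. Their product is a
generating polynomial for every tensor in $V$. Choosing the sets at random
gives an operator inequality. For a rank-$1$ tensor $\phi$, let
\[
\Lambda_\phi=\bigotimes_{j=1}^m\big(1-Q_{\phi_j}/R\big).
\]

\begin{lemma}\label{lem:env}
If $q\le R$, then $P_V\preceq\sum_s\Lambda_{\phi^s}$. Hence every operator $T$
satisfies
\begin{equation}\label{eq:env}
\|TP_V\|^2\le\sum_s\|T\Lambda_{\phi^s}^{1/2}\|^2 .
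\end{equation}
\end{lemma}
\begin{proof}
Put each mode, independently and uniformly, into one of $R$ sets
$B_1,\ldots,B_R$. Let $P_s$ act as $1-Q_{\phi^s_j}$ on each mode $j\in B_s$,
and as the identity elsewhere. These projections commute, and
$\prod_{s\le q}(1-P_s)$ annihilates $V$. Therefore
$P_V\preceq1-\prod_s(1-P_s)\preceq\sum_sP_s$. Finally,
$\Ex P_s=\Lambda_{\phi^s}$.
\end{proof}

\begin{lemma}\label{lem:span}
Each subspace below is spanned by at most $R$ given rank-$1$ tensors.
\begin{enumerate}
\item[(i)] Suppose $\delta(\phi^s,\psi)\le\rho$ for all $s$, and
$\rho^2\ge R\log R$. Then $\|NP_V\|\le9\rho^2$ and
$\sum_j\mu_j\le9\rho^2\dim V$.
\item[(ii)] Consider at most $r$ subspaces $V_A$. Suppose spanning tensors of
different subspaces are at distance $\delta\ge\theta$. Then, for $\xi_A\in V_A$,
\[
\Big\|\sum_A\xi_A\Big\|^2\ge\big(1-R^2e^{-\theta^2/(4R)}\big)\sum_A\|\xi_A\|^2 .
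\]
\item[(iii)] If $[m]$ is the disjoint union of $J$ and $K$, where $J$ may be
empty, then
\[
\|\Sy_J\Sy_KP_V\|^2\le\sum_s\exp\Big(-\frac{D_J(\phi^s)+D_K(\phi^s)}{8R}\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $Q_b\preceq2Q_a+2\sin^2(a,b)$, we have
\[
\big\|(1+Q_b/(2R))^{1/2}(1-Q_a/R)^{1/2}\big\|^2\le1+\sin^2(a,b)/R .
\]
Apply \eqref{eq:env} with $T=(1+1/(2R))^{N/2}$, and note that
$T^2\succeq e^{N/(3R)}$. For a unit $\xi\in V$ this gives
$\langle\xi,e^{N/(3R)}\xi\rangle\le Re^{\rho^2/R}$. So the spectral measure of
$N$ at $\xi$ has mass at most $e^{-x/(3R)}$ above $3\rho^2+3R\log R+x$. Thus
\[
\|N\xi\|\le3\rho^2+3R\log R+3\sqrt2R\le9\rho^2 .
\]
The second claim follows from $\sum_j\mu_j\le\tr(P_VN)$.

(ii) The least eigenvalue of $Q_a+Q_b$ is $1-\cos(a,b)\ge\frac12\sin^2(a,b)$.
By \eqref{eq:BK},
\begin{equation}\label{eq:one}
\big\|(1-Q_a/R)^{1/2}(1-Q_b/R)^{1/2}\big\|\le1-\sin^2(a,b)/(4R).
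\end{equation}
Hence $\|\Lambda_\phi^{1/2}\Lambda_{\phi'}^{1/2}\|\le
e^{-\delta(\phi,\phi')^2/(4R)}$. Two applications of \eqref{eq:env} give
$\|P_{V_A}P_{V_{A'}}\|\le Re^{-\theta^2/(4R)}$ for $A\ne A'$. Now expand the
square.

(iii) By \eqref{eq:env} it suffices to bound $\Sy_J\Sy_K\Lambda_\phi^{1/2}$,
which is a tensor product over $J$ and $K$. Let $\Lambda$ be the factor of
$\Lambda_\phi$ on a nonempty $I\in\{J,K\}$. By \eqref{eq:one} and
\eqref{eq:CLL},
\begin{align*}
\|\Lambda^{1/2}\Sy_I\Lambda^{1/2}\|
&\le\Ex\prod_{i\in I}\Big(1-\frac{\sin^2(\phi_i,\phi_{\sigma(i)})}{4R}\Big)\\
&\le\Big(1-\frac{D_I(\phi)}{4R|I|}\Big)^{|I|/2}\le e^{-D_I(\phi)/(8R)}.
\qedhere
\end{align*}
\end{proof}

\subsection{Spans of powers}
For nonzero $w_1,\ldots,w_q\in H$, let $W_k=\spn\{w_s^{\otimes k}\}$. The
symmetric tensors orthogonal to $W_k$ correspond to the forms of degree $k$
that vanish at every $w_s$. The following lemma expresses that these forms
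generate those of higher degree in a stable way.

\begin{lemma}\label{lem:gen}
Let $J=[h]$ with $1\le h<m$, and suppose $\eps=hq^2/(m-h)\le1/2$. Every
$\mY\in H^{\otimes h}\otimes W_{m-h}$ satisfies
\[
\dist(\Sy\mY,W_m)^2\le2\eps\min\big\{\|\mY^\circ\|^2,\ \|\Sy_J\mY\|^2\big\}.
\]
\end{lemma}
\begin{proof}
We may assume that no two $w_s$ are parallel. Then $\dim W_k=q$ for all
$k\ge m-h$, since $m-h\ge q$. Write $P_k=P_{W_k}$. We first show that, for
$k>m-h$ and a symmetric $p\perp W_k$ of order $k$,
\begin{equation}\label{eq:step}
\|(1\otimes P_{k-1})p\|^2\le\frac{q^2}{k}\|p\|^2 .
\end{equation}
On tensors symmetric in the last $k-1$ modes, $\Sy$ equals
$\frac1k(1+\sum_{j\ge2}\tau_{1j})$, where $\tau_{ij}$ exchanges modes $i$ and
$j$. Hence the positive semidefinite operator $\Sy(P_1\otimes P_{k-1})\Sy$ has
trace $q(\dim W_1+k-1)/k$. (The same computation normalizes the cloning map
in \cite{Wer}.) This operator is the identity on $W_k$, so its trace on
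$W_k^\perp$ is at most $q(q-1)/k$. Next, $(1-P_1)\otimes P_{k-1}$ has $k$
mutually orthogonal images under permutations of the modes. It therefore
carries at most $1/k$ of $\|p\|^2$. Adding the two bounds proves
\eqref{eq:step}.

The projections $\Pi_i=1^{\otimes i}\otimes P_{m-i}$ increase with $i$. Let
$p=\Sy\mY-P_m\mY$. Apply \eqref{eq:step} to the slices of $(1-\Pi_i)p$ along
the first $i$ modes. Since $\Pi_0p=0$, we get
\[
\|\Pi_hp\|^2=\sum_{i<h}\|\Pi_{i+1}(1-\Pi_i)p\|^2\le\eps\|p\|^2 .
\]
Now $\|p\|^2=\langle\Pi_hp,\Sy_J\mY\rangle=\langle\Pi_hp,\mY-P_m\mY\rangle$.
The first expression gives $\|p\|^2\le\eps\|\Sy_J\mY\|^2$. The second gives
$\|p\|^2\le\eps(\|p\|^2+\|\mY^\circ\|^2)$.
\end{proof}

\section{Low Rank Symmetric Approximations}\label{sec:approx}

\subsection{An algorithm for symmetrizing decompositions}
The tensor $\Sy\mX$ is at least as close as $\mX$ to every symmetric tensor,
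but its rank can be much larger. We approximate it by averaging the factors
within each term. Nearby terms may almost cancel, so they must be averaged by
the same formula. A few modes must also be left out of the average.

\begin{alg}\label{alg:sym}
(Symmetrization of a rank-$r$ decomposition.)
\begin{itemize}
\item[Input:] A sum $\mX=\sum_s\phi^s$ of at most $r$ nonzero rank-$1$ tensors.

\item[Step 1] Let $\theta^2=12R\log R$. Join $s$ and $s'$ if
$\delta(\phi^s,\sigma\phi^{s'})<\theta$ for some permutation $\sigma$ of the
modes. For each connected component $A$, put $\mX_A=\sum_{s\in A}\phi^s$ and do
Steps 2--4.

\item[Step 2] Find a unit $v$ attaining
$\varrho=\min_{s\in A}\min_v\delta(\phi^s,v)$. If $\varrho^2\ge8R\log(2Rm)$,
set $\mZ_A=0$ and go to the next component.

\item[Step 3] Put $\rho=\varrho+r\theta$, $\nu=9r\rho^2$ and
$h=\lceil\nu^2\rceil$. Compute the $\mu_j$ for the base $v^{\otimes m}$ and
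$V=\spn\{\phi^s:s\in A\}$. Let $J$ consist of the $h$ modes with the largest
$\mu_j$ and the $h$ modes with the smallest. Let $K=[m]\setminus J$.

\item[Step 4] For $s\in A$, put
\[
w_s=\frac1{|K|}\sum_{j\in K}\frac{\phi^s_j}{v^*\phi^s_j}.
\]
Let $\mZ_A$ be the orthogonal projection of $\mX_A$ onto
$\spn\{w_s^{\otimes m}:s\in A\}$.

\item[Output:] The tensor $\mZ=\sum_A\mZ_A$, of symmetric rank at most $r$.
\end{itemize}
\end{alg}

Step 1 consists of linear assignment problems. The other steps are eigenvalue
and linear least squares problems, whose data come from inner products of the
factors.

\subsection{Approximation error analysis}
The function $\delta(\cdot,v)$ is invariant under permutations of the modes.
So every term of a component $A$ satisfies
\begin{equation}\label{eq:ball}
\delta(\phi^s,v)\le\rho,\qquad D_{[m]}(\phi^s)\ge\varrho^2 .
\end{equation}

\begin{lemma}\label{lem:avg}
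Suppose $m\ge20r^2\nu^2$ for a component $A$ that reaches Step 3. Then Steps 3
and 4 are well defined, and
\[
\|\Sy\mX_A-\mZ_A\|\le\frac{C\nu^2}{m}\|\mX_A^\circ\|
+\frac{C|A|\nu}{\sqrt m}\min\big\{\|\mX_A^\circ\|,\ \|\Sy_J\Sy_K\mX_A\|\big\}.
\]
\end{lemma}
\begin{proof}
We drop the subscript $A$, and put $k=|K|\ge4m/5$. Lemma~\ref{lem:span}(i)
gives $\sum_j\mu_j\le\nu$. Hence $\mu_j\le1/\nu<1/4$ for $j\in K$, and
$\sum_{j\in K}\mu_j^2\le1$. By Lemma~\ref{lem:mult},
\[
\phi^s=\chi^s\otimes\bigotimes_{j\in K}\big(v+g_j(s)\big),
\]
where $\chi^s$ lives on the modes in $J$. Let $\bar g$ be the mean of the
$g_j$, so that $w_s=v+\bar g(s)$. Put
$\mY=\sum_s\chi^s\otimes w_s^{\otimes k}$. We will prove
\begin{equation}\label{eq:avg}
\|\mY-\Sy_K\mX\|\le\frac{C\nu^2}{m}\|\mX^\circ\| .
\end{equation}
The lemma follows from \eqref{eq:avg} and Lemma~\ref{lem:gen}, applied to $\mY$
with the $2h$ modes of $J$. Indeed, there $\eps\le5|A|^2\nu^2/m\le1/4$, and
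$\|(\Sy_K\mX)^\circ\|\le\|\mX^\circ\|$.

\emph{An identity.} For $0\le t\le1$, let $g_j^t=\bar g+t(g_j-\bar g)$ and
$a_j=v+g^t_j$. Since $\sum_j(g_j-\bar g)=0$, the following holds for commuting
products:
\[
\frac{d}{dt}\prod_la_l
=\frac1k\sum_{i<j}(g_i-g_j)\Big(\prod_{l\ne i}a_l-\prod_{l\ne j}a_l\Big)
=-\frac tk\sum_{i<j}(g_i-g_j)^2\prod_{l\ne i,j}a_l .
\]
Here and below $i,j,l$ range over $K$. Thus
\begin{equation}\label{eq:int}
\mY-\Sy_K\mX=\int_0^1\frac tk\sum_{i<j}\Sy_K\xi_{ij}\,dt,\qquad
\xi_{ij}=\sum_s\chi^s\otimes(g_i-g_j)(s)^{\otimes2}\otimes
\bigotimes_{l\ne i,j}a_l(s),
\end{equation}
with the two differences placed in modes $i$ and $j$.

\emph{The effect of $\Sy_K$.} Put $N_K=\sum_{l}Q_l$. Then
\[
\Sy_KQ_iQ_j\Sy_K=\frac{N_K(N_K-1)}{k(k-1)}\Sy_K\preceq\frac{N_K^2}{k^2}.
\]
Since $\xi_{ij}=Q_iQ_j\xi_{ij}$, working in each eigenspace of $N_K$ gives
$\|\Sy_K\xi_{ij}\|\le\|N\xi_{ij}\|/k$. We have
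$\sum_l\|g_l^t(s)\|^2\le\sum_l\|g_l(s)\|^2\le2\rho^2$, so the nonzero terms of
$\xi_{ij}$ are within distance $2\rho$ of the base. By
Lemma~\ref{lem:span}(i),
\begin{equation}\label{eq:xi1}
\|\Sy_K\xi_{ij}\|\le\frac{36\rho^2}{k}\|\xi_{ij}\| .
\end{equation}

\emph{The norm of $\xi_{ij}$.} Let $G$, $G_0$, $\kappa_l$ and $\kappa_l^t$ be
the Gram matrices of the families $\phi^s$, $\chi^s$, $g_l(s)$ and $g_l^t(s)$.
In this paragraph, products and functions of matrices are entrywise. We have
$G=G_0\circ\prod_l(1+\kappa_l)$ and $\sum_l\kappa_l^t\preceq\sum_l\kappa_l$.
Lemma~\ref{lem:mult} says that $\kappa_l\circ G\preceq2\mu_lG$. The Taylor
coefficients of $e^x$ lie between those of $1+x$ and those of $(1+x)\cosh x$.
Schur's theorem therefore gives
\[
G_0\circ\prod_{l\ne i,j}(1+\kappa_l^t)
\preceq G_0\circ e^{\sum_l\kappa_l}
\preceq G\circ\prod_l\cosh\kappa_l
\preceq\Big(\prod_l\cosh2\mu_l\Big)G\preceq e^2G .
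\]
Using Lemma~\ref{lem:mult} once more, we get
\begin{equation}\label{eq:xi2}
\|\xi_{ij}\|\le e\,|(g_i-g_j)^{\otimes2}|
\le C(\mu_i+\mu_j)^{1/2}\,|g_i-g_j| .
\end{equation}

\emph{The differences.} Project $(1-\tau_{ij})\mX$ onto $v^\perp\otimes v$ in
modes $i,j$. By \eqref{eq:vac}, this gives
$|g_i-g_j|^2\le2\|(1-\tau_{ij})\mX\|^2$. Also
$(1-\tau_{ij})\mX=(1-\tau_{ij})\mX^\circ$ and
$(1-\tau_{ij})^2\preceq4(Q_i+Q_j)$. Since $N$ commutes with permutations,
\eqref{eq:perm} yields
\begin{equation}\label{eq:diff}
\sum_{i<j}|g_i-g_j|^2\le8m\|N^{1/2}\mX^\circ\|^2
=4m\,\Ex\|N^{1/2}(\mX-\sigma\mX)\|^2\le72m\rho^2\|\mX^\circ\|^2 .
\end{equation}
The last step applies Lemma~\ref{lem:span}(i) to the terms of $\mX$ and
$\sigma\mX$ together.

Combine \eqref{eq:int}--\eqref{eq:diff} by the Cauchy--Schwarz inequality,
using $\sum_{i<j}(\mu_i+\mu_j)\le m\nu$. The left side of \eqref{eq:avg} is at
most $C\rho^3\nu^{1/2}\|\mX^\circ\|/m$, and $\rho^2\le\nu$.
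\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let
$m\ge C_0r^{11}$, and let $\mX\in(\bbF^n)^{\otimes m}$ be a sum of at most $r$
rank-$1$ tensors. Then Algorithm~\ref{alg:sym} returns a tensor $\mZ$ of
symmetric rank at most $r$ over $\bbF$ such that, for every symmetric $\mF$,
\[
\|\mF-\mZ\|^2\le\Big(1+\frac{C_0r^{11}}m\Big)\|\mF-\mX\|^2 .
\]
In particular, $\Gamma(r,m)\le1+C_0r^{11}/m$.
\end{theorem}
\begin{proof}
We claim that, if $C_0$ is large enough, each component satisfies
\begin{equation}\label{eq:comp}
\|\Sy\mX_A-\mZ_A\|^2\le\frac{C|A|^2r^9}{m}\|\mX_A^\circ\|^2 ,
\end{equation}
with $C$ independent of $C_0$. There are three cases.

Suppose $A$ is discarded in Step 2. Lemma~\ref{lem:span}(iii) and
\eqref{eq:ball} give $\|\Sy\mX_A\|^2\le\|\mX_A\|^2/(2m)$. Hence
$\|\Sy\mX_A\|^2\le\|\mX_A^\circ\|^2/m$.

Suppose $A$ is kept and $\varrho\le r\theta$. Then
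$\nu^2\le Cr^8\log^2R\le Cr^9$, and Lemma~\ref{lem:avg} gives \eqref{eq:comp}.

Suppose $A$ is kept and $\varrho>r\theta$. Then
$90r\le\nu\le36r\varrho^2\le Cr^2\log m$. So $20r^2\nu^2\le\nu^4\le m$, and
Lemma~\ref{lem:avg} applies. Fix a term $\phi$ of $A$, and let $v'$ and $v''$
attain $D_K=D_K(\phi)$ and $D_J=D_J(\phi)$. Let $J_0\subset J$ be the $h$ modes
with the smallest $\mu_j$, so that $\delta_{J_0}(\phi,v)^2\le h\nu/m$. The
triangle inequality gives, in turn,
\begin{gather*}
\sqrt{|K|}\,\sin(v,v')\le2\rho,\qquad
\delta_{J_0}(\phi,v')\le\sqrt{h\nu/m}+2\rho\sqrt{h/|K|}\le1,\\
\sqrt h\,\sin(v',v'')\le1+\sqrt{D_J},\qquad
\varrho\le\delta(\phi,v')\le\sqrt{D_K}+3\sqrt{D_J}+2 .
\end{gather*}
As $\varrho>11$, it follows that $D_J+D_K\ge\varrho^2/16$.
Lemma~\ref{lem:span}(iii) now gives
\[
\|\Sy_J\Sy_K\mX_A\|^2\le Re^{-\varrho^2/(128R)}\|\mX_A\|^2,\qquad
\|\Sy\mX_A\|^2\le\tfrac12\|\mX_A\|^2 .
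\]
The second inequality implies $\|\mX_A\|^2\le2\|\mX_A^\circ\|^2$. Moreover
$\nu^2e^{-\varrho^2/(128R)}\le Cr^4$. So Lemma~\ref{lem:avg} gives
\eqref{eq:comp} in this case too.

For each permutation $\sigma$, Lemma~\ref{lem:span}(ii) applies to the tensors
$\mX_A-\sigma\mX_A$. Averaging over $\sigma$ and using \eqref{eq:perm}, we get
$\sum_A\|\mX_A^\circ\|^2\le2\|\mX^\circ\|^2$. Since $\sum_A|A|^2\le r^2$,
\eqref{eq:comp} implies
\[
\|\Sy\mX-\mZ\|\le\gamma\|\mX^\circ\|,\qquad\gamma^2=Cr^{11}/m .
\]
Finally, $\mF-\Sy\mX$ is orthogonal to $\mX^\circ$. Hence
\begin{equation}\label{eq:final}
\|\mF-\mZ\|\le\|\mF-\Sy\mX\|+\gamma\|\mX^\circ\|
\le\sqrt{1+\gamma^2}\,\|\mF-\mX\| .
\end{equation}
This proves the theorem.
\end{proof}

\section{Best Approximations over the Complex Field}\label{sec:exact}

In this section $\bbF=\bbC$. We replace the averaging of factors by a random
operation whose mean is exact. A \emph{polarization} is a random linear form
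$\ell$ in indeterminates $a_1,a_2,a_3$, with finitely many values, such that
$\Ex\ell^3=a_1a_2a_3$. When vectors are substituted, this gives
$\Ex\ell^{\otimes3}=\Sy(a_1\otimes a_2\otimes a_3)$.

Here is an example. Let $\omega=e^{2\pi i/3}$, and write
$a_j=w+\omega^ja+\omega^{-j}b$. Then $a_1a_2a_3=w^3+a^3+b^3-3wab$. Let $\zeta$
equal $8$ with probability $1/512$. Otherwise let it equal
$\pm i\sqrt{320/511}$, with a uniform sign. Then $\Ex\zeta^2=-1/2$,
$\Ex\zeta^3=1$ and $\Ex|\zeta|^2=3/4$. With an independent uniform cube root of
unity $\eta$, we get the polarization
\begin{equation}\label{eq:pol}
\ell_0=w+\zeta(\eta a+\bar\eta b).
\end{equation}

\begin{lemma}\label{lem:pol}
If the unit vectors $u_1,u_2,u_3$ are not all parallel, then some polarization
satisfies $\Ex\|\ell(u_1,u_2,u_3)\|^6<1$.
\end{lemma}
\begin{proof}
First let $x,y$ be unit vectors that span a plane $U$. We claim that
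$\Sy(x\otimes x\otimes y)$ is a convex combination of cubes $z^{\otimes3}$ with
$z\in U$ and $\|z\|<1$. Otherwise, by separation, there is a symmetric trilinear
form $T$ on $U$ with $|T(z,z,z)|\le\|z\|^3$ and $T(x,x,y)\ge1$. By Banach's
theorem, $z\mapsto T(x,z,\cdot)$ is a contraction. It preserves the norms of $x$
and $y$, so it is an isometry on $U$. Take a unit $x'\in U$ orthogonal to $x$.
The mean of $\|T(x+\lambda x',x+\lambda x',\cdot)\|^2$ over $|\lambda|=1$ is then
at least $5$, whereas Banach's theorem bounds it by $4$. This proves the claim.
Since $x,y$ are independent, the convex combination is a polynomial identity
in $x$ and $y$.

Multiplying the $u_j$ by phases with product $1$, we may assume that $u_1^*u_2$
is real. Put $x_\pm=\frac12(a_1+a_2)\pm\frac i2(a_1-a_2)$, so that
$a_1a_2a_3=\frac12(x_+^2a_3+x_-^2a_3)$. At $a_j=u_j$ both $x_\pm$ are unit
vectors, and at least one is not parallel to $u_3$. Expand $x_\pm^2a_3$ by the
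claim if $x_\pm$ is not parallel to $u_3$. Otherwise adjust phases so that the
three vectors coincide, and use \eqref{eq:pol}, whose values are then unit
vectors.
\end{proof}

For a random tensor, write $\Var\mY=\Ex\|\mY-\Ex\mY\|^2$.

\begin{lemma}\label{lem:three}
There are absolute constants $c,\mu_*\in(0,1)$ with the following property. Let
$I$ be a set of three modes. Suppose that $V=\spn\{\phi^s\}$ has
$\mu_j\le\mu_*$ for $j\in I$, for some base $\psi$. Then there are random tensors
$\hat\phi^s$ of rank at most $1$ such that $\Ex\hat\phi^s=\Sy_I\phi^s$ and, for
all scalars $x_s$,
\[
\Var\Big(\sum_sx_s\hat\phi^s\Big)\le(1-c)\Big\|(1-\Sy_I)\sum_sx_s\phi^s\Big\|^2 .
\]
\end{lemma}
\begin{proof}
Take $I=\{1,2,3\}$. By Lemma~\ref{lem:mult},
$\phi^s=a_1(s)\otimes a_2(s)\otimes a_3(s)\otimes\chi^s$ with $a_j=\psi_j+g_j$.
We put $\hat\phi^s=\ell(s)^{\otimes3}\otimes\chi^s$, using one draw of a
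polarization $\ell$ for all $s$. Its choice will depend only on $\psi$, so we may
absorb the $x_s$ into the $\chi^s$. Let $\mX=\sum_s\phi^s$,
$\hat\mX=\sum_s\hat\phi^s$ and $|f|_0=\|\sum_sf(s)\otimes\chi^s\|$. By
\eqref{eq:vac}, $|f|_0\le|f|\le2|f|_0$ when the three $\mu_j$ are at most $1/4$.
Let $\gamma>0$ be a small constant, and let $\mu_*\le\gamma^2$.

Suppose $\sin(\psi_i,\psi_j)\le\gamma$ for all $i,j\in I$. Replace the three base
factors by $v=\psi_1$, after which $\mu_j\le4\gamma^2$. Use $\ell_0$. Here
$w=v+\bar g$, and $\bar g,a,b$ are fixed linear combinations of the $g_j$.
Consider the part of $(1-\Sy_I)\mX$ with exactly one of the three modes in
$v^\perp$. It shows that
\[
\|(1-\Sy_I)\mX\|^2\ge\sum_{j\in I}|g_j-\bar g|_0^2=3\Delta^2,\qquad
\Delta^2=|a|_0^2+|b|_0^2 .
\]
Now expand $\hat\mX-\sum_sw(s)^{\otimes3}\otimes\chi^s$. The terms with two factors
$v$ have total mean square norm $3\,\Ex|\zeta|^2\Delta^2=\frac94\Delta^2$. Every
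other term contains $a$ or $b$, and a further factor among $a,b,\bar g$. Its norm
is at most $C\gamma\Delta$, by Lemma~\ref{lem:mult}. So
$\Var\hat\mX\le(\frac32+C\gamma)^2\Delta^2$. Fix $\gamma$ so that this is at most
$\frac52\Delta^2$, and take $c\le1/6$.

Suppose instead that some $\sin(\psi_i,\psi_j)\ge\gamma$. The Gram matrices of such
triples form a compact set. By Lemma~\ref{lem:pol}, there are a constant $c>0$ and
a finite list of polarizations such that one of them always satisfies
$\Ex\|\ell(\psi_1,\psi_2,\psi_3)\|^6\le1-2c$. Use it, and expand $\hat\mX$ in the
$g_j$. For small $\mu_*$, Lemma~\ref{lem:mult} gives
\[
\Ex\|\hat\mX\|^2\le\big(\sqrt{1-2c}+C\sqrt{\mu_*}\big)^2\|\mX\|^2
\le(1-c)\|\mX\|^2 .
\]
Subtracting $\|\Sy_I\mX\|^2$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:exact}
There is an absolute constant $C_1$ with the following property. Let
$h=\lceil C_1r^4\log2r\rceil$ and $m>h$. Every complex symmetric tensor $\mF$ of
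order $m$ has a best border rank-$r$ approximation that is a limit of tensors
\begin{equation}\label{eq:shape}
\sum_{s=1}^ru^{s,1}\otimes\cdots\otimes u^{s,h}\otimes w_s^{\otimes(m-h)} .
\end{equation}
If $m\ge3hr^2$, then also $\Gamma(r,m)\le1+3hr^2/m$ over $\bbC$.
\end{theorem}
\begin{proof}
For $\alpha>0$, the function
\[
\Phi=\Big\|\mF-\sum_{s=1}^r\phi^s\Big\|^2+\alpha\sum_{s=1}^r\|\phi^s\|^2
\]
has a minimizer among tuples of tensors of rank at most $1$. Take one, discard its
zero terms, and let $\mX=\sum_s\phi^s$. With $c$ from Lemma~\ref{lem:three}, define
$\theta$ by $R^2e^{-(\theta^2-3)/(4R)}=c$. Join $s$ and $s'$ if
$\delta(\phi^s,\phi^{s'})<\theta$. In each connected component $A$, take a
normalized term as the base. Apply Lemma~\ref{lem:span}(i) with $\rho=r\theta$. At
most $9r^3\theta^2/\mu_*\le h-2$ modes have $\mu_j>\mu_*$ for some component.

Let $I$ be any three of the other modes. Apply Lemma~\ref{lem:three} independently
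to each component. Since $\Sy_I\mF=\mF$, the expected change of $\Phi$ is
\[
\Big(\sum_A\Var\hat\mX_A-\|(1-\Sy_I)\mX\|^2\Big)
+\alpha\sum_s\Big(\Var\hat\phi^s-\|(1-\Sy_I)\phi^s\|^2\Big).
\]
Each $(1-\Sy_I)\mX_A$ is a combination of at most $6r$ rank-$1$ tensors. Those of
different components have squared distance at least $\theta^2-3$. By
Lemmas~\ref{lem:span}(ii) and \ref{lem:three}, the first bracket is at most $0$. The
rest is at most $-\alpha c\sum_s\|(1-\Sy_I)\phi^s\|^2$. Minimality forces
$\phi^s=\Sy_I\phi^s$, so each term has parallel factors in $I$. This holds for every
such $I$. After a permutation of the modes, $\mX$ therefore has the form
\eqref{eq:shape}.

As $\alpha\to0$, we have $\|\mF-\mX\|\to d_r(\mF)$. A convergent subsequence gives
the first claim. For the second, apply Lemma~\ref{lem:gen} to $\mX$, and use
\eqref{eq:final} with $\gamma^2=2hr^2/(m-h)$.
\end{proof}

\section{Examples}\label{sec:ex}

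We now show that a single exceptional mode can reduce the error. Let
$e_0,\ldots,e_{n-1}$ be the standard basis, and let $m\ge4$. A symmetric tensor $\mT$
defines a linear functional on polynomials of degree at most $m$ in
$y_1,\ldots,y_{n-1}$, by
\[
L_{\mT}(y_{i_1}\cdots y_{i_m})=\mT_{i_1,\ldots,i_m},\qquad y_0=1 .
\]
Let $f,g$ run over any list of polynomials of degree at most $2$. The matrix
$(L_\mT(fg))$ is obtained from a flattening of $\mT$ by taking linear combinations of
rows and columns. So its rank is at most the border rank of $\mT$.

\begin{exmp}\label{ex:main}
Let $u\in\{\pm1\}^3$ satisfy $u_1u_2u_3=1$, and let $\eta=\pm1$. There are eight such
pairs $(u,\eta)$, and $\Ex$ denotes the mean over them. Put
$p=\sum_{a=1}^3u_a(e_a+\eta e_{a+3})$. For an integer $l\ge0$ and $t>0$, let
\[
\mY=\frac{\Ex(e_0+tp)^{\otimes m}-e_0^{\otimes m}}{t^2}
+\sum_{i=8}^{7+l}(e_0+e_i)^{\otimes m},\qquad
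\mB_t=\frac{\Ex\,\eta\,(e_0+tp)^{\otimes(m-1)}}{t^2}.
\]
As $t\to0$, we have $\mB_t=\mB+O(t)$. Here $\mB$ has the entry $1$ at the permutations
of $(a,a+3,0,\ldots,0)$ for $a=1,2,3$, and $0$ elsewhere. Let $e_7\otimes_j\mB$ denote
the tensor product with $e_7$ inserted as the $j$th mode, and put
\[
\mE=\sum_{j=1}^me_7\otimes_j\mB,\qquad \beta=t^{3/2},\qquad
\mF=\mY+\beta\mE,\qquad \mX=\mY+\beta\,e_7\otimes_1\mB_t .
\]
The tensor $\mF$ is symmetric. The tensor $\mX$ has rank at most $9+l$, because it
arises from $\mY$ by changing each first factor $e_0+tp$ to $e_0+tp+\beta\eta e_7$.
The $m$ summands of $\mE$ are orthogonal and have equal norms. Hence
\begin{equation}\label{eq:gain}
\|\mF-\mX\|^2=\big(1-1/m+O(t)\big)\beta^2\|\mE\|^2 .
\end{equation}
\end{exmp}

The next lemma shows that a symmetric tensor of border rank $9+l$ recovers almost
none of $\beta\mE$. It uses $t^2\ll\beta\ll t$. Implied constants in this section may
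depend on $m$, $n$ and $l$.

\begin{lemma}\label{lem:rigid}
Let $t\to0$ along a sequence. For each $t$, let $\mZ$ be a complex symmetric tensor of
border rank at most $9+l$. Suppose $L_{\mZ-\mY}(f)=O(\beta)$ for every polynomial $f$
of degree at most $4$ in $y_1,\ldots,y_{7+l}$. Then $\mZ$ has border rank exactly $9+l$
for small $t$, and $\langle\mE,\mZ\rangle=o(\beta)$.
\end{lemma}
\begin{proof}
Form the matrix $(L(fg))$ on the $8+l$ polynomials
\[
y_1,\ldots,y_6,\qquad y_8,\ldots,y_{7+l},\qquad
1-\textstyle\sum_{i=8}^{7+l}y_i,\qquad y_1^2,
\]
followed by $y_7$ and the nine products $f_{ab}=y_ay_{b+3}$, $1\le a,b\le3$. Let
$\Sigma$ be the Schur complement of its leading block of size $8+l$.

For $L=L_\mY$, the leading block is
$I_{6+l}\oplus\left[\begin{smallmatrix}0&1\\1&t^2\end{smallmatrix}\right]$, which has a
bounded inverse. The row of $y_7$ is zero. The only nonzero entries of the off-diagonal
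block are among $L_\mY(f_{ab}y_{k+3})=t\,\Ex u_au_bu_k$, for $k\le3$. The functions
$1,u_1,u_2,u_3$ are an orthonormal basis on the four values of $u$. Therefore
\[
\Sigma_\mY(f_{ab},f_{cd})
=t^2\Big(\Ex u_au_bu_cu_d-\sum_{k=1}^3\Ex[u_au_bu_k]\,\Ex[u_ku_cu_d]\Big)
=t^2I_{ab}I_{cd},
\]
where $I$ is the $3\times3$ identity matrix.

Passing from $\mY$ to $\mZ$ changes each entry by $O(\beta)$, and the off-diagonal block
is $O(t)$. So, for $f,g$ among $y_7$ and the $f_{ab}$,
\begin{equation}\label{eq:schur}
\Sigma_\mZ(f,g)=\Sigma_\mY(f,g)+L_{\mZ-\mY}(fg)+O(t\beta).
\end{equation}
The symmetric matrix $\Sigma_\mZ$ has rank at most $1$. Write
$\Sigma_\mZ(f,g)=\lambda(f)\lambda(g)$, and put $M_{ab}=\lambda(f_{ab})/t$.

Since $f_{ab}f_{cd}=f_{ad}f_{cb}$, subtracting two instances of \eqref{eq:schur}
eliminates the unknown term $L_{\mZ-\mY}$. We get
\[
M_{ab}M_{cd}-M_{ad}M_{cb}=I_{ab}I_{cd}-I_{ad}I_{cb}+O(\beta/t).
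\]
Thus the adjugate $\adj M$ tends to $I$. In particular $\Sigma_\mZ\ne0$, which proves the
first claim. Moreover $(\det M)^2\to1$, so $M=(\det M)(\adj M)^{-1}$ is bounded. This
means $\lambda(f_{ab})=O(t)$.

By \eqref{eq:schur} we also have $\lambda(y_7)^2=O(\beta)$. Hence
\[
L_\mZ(y_7f_{aa})=\lambda(y_7)\lambda(f_{aa})+O(t\beta)=O(t\sqrt\beta)=o(\beta).
\]
Finally, $\langle\mE,\mZ\rangle$ is a fixed multiple of $\sum_aL_\mZ(y_7f_{aa})$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $r\ge9$ and $\eps>0$. In each case below there are a real symmetric tensor $\mF$ and
a tensor $\mX\ne\mF$ of real rank at most $r$, both of order $m$ and dimension $n$, with
the stated property.
\begin{enumerate}
\item[(i)] If $m\ge4$ and $n\ge r-1$, every complex symmetric $\mZ$ of border rank at most
$r$ satisfies
\[
\|\mF-\mZ\|^2\ge\Big(\frac m{m-1}-\eps\Big)\|\mF-\mX\|^2 .
\]
\item[(ii)] If $m\ge2r+3$ and $n\ge17$, every $\mZ$ of complex symmetric rank at most $r$
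satisfies
\[
\|\mF-\mZ\|^2\ge\Big(\frac m{m-\lfloor r/9\rfloor}-\eps\Big)\|\mF-\mX\|^2 .
\]
\end{enumerate}
In particular, Friedland's conjecture fails over $\bbR$ and over $\bbC$ whenever
$9\le r<m$.
\end{theorem}
\begin{proof}
(i) Take Example~\ref{ex:main} with $l=r-9$. By \eqref{eq:gain}, it suffices to show that
\begin{equation}\label{eq:nogain}
\inf_\mZ\|\mF-\mZ\|^2\ge(1-o(1))\beta^2\|\mE\|^2\qquad\text{as }t\to0 .
\end{equation}
Consider any sequence of admissible $\mZ$ with $\|\mF-\mZ\|\le\beta\|\mE\|$. Then
$\mZ-\mY=O(\beta)$, and Lemma~\ref{lem:rigid} gives $\langle\mE,\mZ\rangle=o(\beta)$. Since
$\langle\mE,\mY\rangle=0$, we have
$\|\mF-\mZ\|\,\|\mE\|\ge|\langle\mE,\mF-\mZ\rangle|=\beta\|\mE\|^2+o(\beta)$. This proves
\eqref{eq:nogain}.

(ii) Let $k=\lfloor r/9\rfloor$, $l_1=r-9k$ and $l_2=\cdots=l_k=0$. Fix a small $\zeta>0$.
For $j\le k$, obtain $\mY_j$ and $\mB_{t,j}$ from Example~\ref{ex:main}, with $l=l_j$, by
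replacing $e_0$ with $e_0+j\zeta e_{16}$. Put
\[
\mY=\sum_{j=1}^k\mY_j,\qquad\mF=\mY+\beta\mE,\qquad
\mX=\sum_{j=1}^k\big(\mY_j+\beta\,e_7\otimes_j\mB_{t,j}\big).
\]
Then $\mX$ has rank at most $r$, and
$\|\mF-\mX\|^2=(1-k/m+O(t+\zeta))\beta^2\|\mE\|^2$. It remains to prove \eqref{eq:nogain}
for fixed $\zeta$. As in (i), we need $\langle\mE,\mZ\rangle=o(\beta)$ whenever
$\mZ=\sum_{s\le r}c_sw_s^{\otimes m}$ satisfies $\mZ-\mY=O(\beta)$.

View the terms of $\mY$ and $\mZ$ as at most $2r$ points of projective space. Pass to a
subsequence along which they all converge. Let $\Omega_j$ be the set of those that converge
to a limit of points of $\mY_j$. The sets $\Omega_j$ are disjoint. Let $\mZ_j$ be the sum of
the terms of $\mZ$ in $\Omega_j$.

Treat $y_0$ as a homogeneous coordinate. We construct a form $\chi$ of degree $m-4$, with
bounded coefficients, that equals $y_0^{m-4}$ on $\Omega_j$ and vanishes at the other points.
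For a generic linear form $y$, the map $(y_0:y)$ is defined at all the limits. It separates
the limits of $\Omega_j$, where $y_0\ne0$, from the other limits. For each point outside
$\Omega_j$, take a unit linear form in $y_0,y$ that vanishes there. Let $g$ be their product.
Interpolate $1/g(1,\cdot)$ at the values of $y/y_0$ on $\Omega_j$. The interpolant has bounded
coefficients by Hermite's contour integral formula, because the zeros of $g$ stay away from the
nodes. Multiply it by $g$ and homogenize. This is possible since $2r-1\le m-4$, and it gives
$\chi$.

For every fixed $f$ of degree at most $4$, we now have
$L_{\mZ_j-\mY_j}(f)=L_{\mZ-\mY}(\chi f)=O(\beta)$. The shift by $j\zeta e_{16}$ does not affect
polynomials in $y_1,\ldots,y_{15}$. So Lemma~\ref{lem:rigid} shows that $\mZ_j$ has at least
$9+l_j$ terms. These numbers sum to $r$. Hence $\mZ=\sum_j\mZ_j$, and each $\mZ_j$ has exactly
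$9+l_j$ terms. The lemma now gives $\langle\mE,\mZ_j\rangle=o(\beta)$ for every $j$.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower}(ii) together prove \eqref{eq:main}; for $r\le8$ its
lower bound is trivial.

\section{Conclusions}\label{sec:con}

For $9\le r<m$, a symmetric tensor can have nonsymmetric rank-$r$ approximations that are
strictly better than all symmetric ones. For fixed $r\ge9$ and large $m$, the worst relative loss
from imposing symmetry has order $1/m$, uniformly in the dimension and the conditioning. When
$m\ge C_0r^{11}$, Algorithm~\ref{alg:sym} turns any quasi-optimal solution of \eqref{eq:d} into a
quasi-optimal solution of \eqref{eq:dsym}.

Three questions remain open. We do not decide Friedland's conjecture for $2\le r\le8$. The
dependence on $r$ in \eqref{eq:main} lies between $r$ and $r^{11}$, or $r^6\log2r$ over $\bbC$,
and we have not determined it. We also do not know whether Theorem~\ref{thm:exact} holds over
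$\bbR$.

\begin{thebibliography}{99}

\bibitem{AM}
J.~Agler and J.~E. McCarthy,
\emph{Pick Interpolation and Hilbert Function Spaces},
American Mathematical Society, 2002.

\bibitem{Ban}
S.~Banach,
\"Uber homogene Polynome in $(L^2)$,
\emph{Studia Math.} 7 (1938), 36--44.

\bibitem{BK}
R.~Bhatia and F.~Kittaneh,
On the singular values of a product of operators,
\emph{SIAM J. Matrix Anal. Appl.} 11 (1990), 272--277.

\bibitem{BGL}
J.~Buczy\'nski, A.~Ginensky and J.~M. Landsberg,
Determinantal equations for secant varieties and the Eisenbud--Koh--Stillman conjecture,
\emph{J. Lond. Math. Soc.} 88 (2013), 1--24.

\bibitem{CLL}
E.~Carlen, E.~H. Lieb and M.~Loss,
An inequality of Hadamard type for permanents,
\emph{Methods Appl. Anal.} 13 (2006), 1--17.

\bibitem{CGLM}
P.~Comon, G.~Golub, L.-H. Lim and B.~Mourrain,
Symmetric tensors and symmetric tensor rank,
\emph{SIAM J. Matrix Anal. Appl.} 30 (2008), 1254--1279.

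\bibitem{dSL}
V.~de Silva and L.-H. Lim,
Tensor rank and the ill-posedness of the best low-rank approximation problem,
\emph{SIAM J. Matrix Anal. Appl.} 30 (2008), 1084--1127.

\bibitem{Fri13}
S.~Friedland,
Best rank one approximation of real symmetric tensors can be chosen symmetric,
\emph{Front. Math. China} 8 (2013), 19--40.

\bibitem{Fri16}
S.~Friedland,
Remarks on the symmetric rank of symmetric tensors,
\emph{SIAM J. Matrix Anal. Appl.} 37 (2016), 320--337.
Numbering as in arXiv:1505.00860.

\bibitem{FS}
S.~Friedland and M.~Stawiska,
Best approximation on semi-algebraic sets and $k$-border rank approximation of symmetric tensors,
arXiv:1311.1561.

\bibitem{MK}
O.~Mickelin and S.~Karaman,
Optimal orthogonal approximations to symmetric tensors cannot always be chosen symmetric,
arXiv:1906.06407.

\bibitem{Nie17a}
J.~Nie,
Generating polynomials and symmetric tensor decompositions,
\emph{Found. Comput. Math.} 17 (2017), 423--465.

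\bibitem{Nie17b}
J.~Nie,
Low rank symmetric tensor approximations,
\emph{SIAM J. Matrix Anal. Appl.} 38 (2017), 1517--1540.

\bibitem{NWZ}
J.~Nie, L.~Wang and Z.~Zheng,
Low rank tensor decompositions and approximations,
arXiv preprint, August 2022.

\bibitem{WS}
K.~Wang and A.~Seigal,
Lower bounds on the rank and symmetric rank of real tensors,
\emph{J. Symbolic Comput.} 118 (2023), 69--92.

\bibitem{Wer}
R.~F. Werner,
Optimal cloning of pure states,
\emph{Phys. Rev. A} 58 (1998), 1827--1832.

\bibitem{ZHQ}
X.~Zhang, Z.-H. Huang and L.~Qi,
Comon's conjecture, rank decomposition, and symmetric rank decomposition of symmetric tensors,
\emph{SIAM J. Matrix Anal. Appl.} 37 (2016), 1719--1728.

\end{thebibliography}

\end{document}
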